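# A Short Analysis of Stable Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Zhou, Chen and Banerjee [2018] asserts that the gradients computed by Stable Gradient Descent (StGD) concentrate around the population gradients, although every iteration reuses the same data. We give a short analysis based on one identity, obtained by exchanging a training point with a fresh one. The theorem cannot be proved in its printed generality: we show that it is false in high dimension, even for a smoothed hinge loss. We prove a corrected bound in every dimension. It yields the original statement, with the original constants, whenever the dimension $d$ and the number of iterations $T$ satisfy $d\le T\log_2(2d)$. This range is optimal up to essentially one logarithmic factor, and no restriction is needed if the gradient bound is Euclidean. The original risk bound for Lipschitz, strongly convex objectives follows in all dimensions.

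## 1 INTRODUCTION

Given a loss $l$ and samples from an unknown distribution $\mathcal P$, a learner would like to approximate

$$w^\star\in\operatorname*{argmin}_{w\in\mathcal W}F(w),\qquad F(w)=\mathbb E_{z\sim\mathcal P}[l(w,z)],\qquad \mathcal W\subseteq\mathbb R^d. \tag{1}$$

Descent on $F$ needs estimates of the population gradient $g=\nabla F$. After the first step the iterate depends on the sample, so concentration inequalities for independent sums no longer apply.

Zhou, Chen and Banerjee [2018], henceforth ZCB, proposed StGD to address this problem. It forms an estimate $\tilde g$ from two sets of $n$ samples and Laplace noise of scale $\sigma$. Their Theorem 1 makes the following claim. If $|\nabla_i l|\le G$ in every coordinate and $T=n\sigma^2/(4G^2)$, then for all $1\le s\le T$ and $t>0$ the iterate $w_s$ satisfies

$$P\{\|\tilde g(w_s)-g(w_s)\|^2\ge d(6t+1)^2\sigma^2\}\le 2de^{-t}+6\sqrt2\,d\,e^{-n\sigma^2/(4G^2)}. \tag{2}$$

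Their argument shows that StGD is differentially private, deduces that the empirical gradients concentrate, and then accounts for the noise.

Our idea is to leave the empirical gradients aside and study the reported error directly. Exchanging one sample expresses this error exactly as a conditional average of the injected noise and a function of one log-likelihood ratio. Averaging this identity over the event that the error is large shows that the event is rare. The only concentration result we use is Hoeffding's lemma.

The resulting bound has a dimension-dependent term that is absent from (2). Some correction is necessary, because **(2) is false without a further hypothesis**. We prove (2) when $d\le T\log_2(2d)$, and for every $d$ when $\|\nabla l\|\le G$. We disprove it for $d$ slightly larger than $T\ln^2d$.

Section 2 reviews earlier work. Section 3 states the concentration and risk bounds, Section 4 states the counterexamples, and Section 5 concludes. Complete proofs follow in the supplementary material. Part A alone contains the whole proof of the concentration theorem.

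## 2 RELATED WORK

**Differential Privacy and Generalization:** StGD adapts the reusable holdout of Dwork et al. [2015a]. The principle that privacy implies generalization with high probability was proved by a moment calculation in Dwork et al. [2015b], and sharpened through the monitor argument of Bassily et al. [2016]. The simplest general proof we know is that of Jung et al. [2020]. They condition on the transcript, show by resampling that the answers are near their posterior means, and show separately that privacy keeps those means near the population values. Each step has a Markov-type tradeoff, and an application also needs an $(\epsilon,\delta)$-privacy guarantee for the whole interaction. We take from them the ideas of conditioning on the transcript, reducing to a single sample, and averaging over the bad transcripts.

**Likelihood Ratios and Ghost Samples:** The closest relative of our Lemma 1 is due to Shenfeld and Ligett [2023], who express the harm of adaptivity as a covariance between a query and a Bayes factor. Exchanging real and fresh samples is a classical device; see Steinke and Zakynthinou [2020] for its use in this area. Our estimate of the log-likelihood ratio is the martingale argument of Dwork et al. [2010], specialized to Laplace noise.

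**Overfitted Gradients:** Amir et al. [2021] showed that full-batch gradient descent can overfit, and Livni [2022] proved sample lower bounds for accurate gradient oracles. Our counterexamples carry out, inside StGD, the familiar attack that builds a query correlated with the sample from earlier answers (Dwork et al. [2015b]).

The simplification offered here is that one identity and one conditioning event replace the transfer theorem and the conversion to $(\epsilon,\delta)$-privacy. The argument is direct enough to retain the constants in (2). We do not claim a new rate for adaptive data analysis.

## 3 STABLE GRADIENT DESCENT

### 3.1 PRELIMINARIES

The loss is differentiable in $w$ with measurable gradient, and $g(w)=\mathbb E[\nabla l(w,z)]$. The norm $\|\cdot\|$ is Euclidean. Let $G,B>0$ satisfy

$$|\nabla_i l(w,z)|\le G,\qquad \|\nabla l(w,z)\|\le B\qquad\text{for all } i,\ z \text{ and } w\in\mathcal W.$$

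The second bound is not an additional assumption, since $B=G\sqrt d$ is always allowed. The distribution $Lap(b)$ has density $e^{-|x|/b}/(2b)$.

Hoeffding's lemma (Hoeffding [1963]) states that if $|V|\le a$, then $\mathbb E e^{\lambda(V-\mathbb EV)}\le e^{\lambda^2a^2/2}$ for every real $\lambda$.

### 3.2 STGD ALGORITHM

StGD splits $2n$ i.i.d. samples into a training set $S_t=(z_1,\dots,z_n)$ and a validation set $S_h$. Let $g^t$ and $g^h$ be their empirical gradients. From a fixed $w_0$, round $k=0,1,\dots$ has three steps.

1. For each coordinate $i$, draw fresh independent $\xi\sim Lap(\sigma)$, $\gamma\sim Lap(2\sigma)$ and $\tau\sim Lap(4\sigma)$.
2. If $|g_i^t(w_k)-g_i^h(w_k)|>\gamma+\tau$, put $\tilde g_i(w_k)=g_i^t(w_k)+\xi$. Otherwise put $\tilde g_i(w_k)=g_i^h(w_k)$.
3. Put $w_{k+1}=w_k-\eta_k\tilde g(w_k)$.

Strong convexity and bounded gradients can hold together only on a bounded domain. We therefore take $\mathcal W$ closed and convex, and project onto it whenever a step leaves it. The concentration theorem holds for any measurable rule that chooses the next iterate in $\mathcal W$ from the earlier outputs.

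### 3.3 CONVERGENCE ANALYSIS

Fix a round $s$. The *transcript* $Y$ lists, for every $k\le s$ and $i\le d$, the triple

$$\big(\gamma,\ \ |g_i^t(w_k)-g_i^h(w_k)|-\tau,\ \ g_i^t(w_k)+\xi\big). \tag{3}$$

The output is the third entry if the second exceeds the first, and is $g_i^h(w_k)$ otherwise. Hence $(Y,S_h)$ determines $w_k$ and $\tilde g(w_k)$ for all $k\le s$. Given the data, $Y$ has a positive density $p$, a product of Laplace densities.

Draw a fresh sample $z_0\sim\mathcal P$, and let $p'$ be the same density with $z_0$ in place of $z_1$. Define

$$N=\tilde g(w_s)-g^t(w_s),\qquad \Delta=\nabla l(w_s,z_1)-\nabla l(w_s,z_0),\qquad \Lambda=\ln\frac{p(Y)}{p'(Y)}.$$

**Lemma 1.** *Almost surely,*

$$\tilde g(w_s)-g(w_s)=\mathbb E\big[\,N+\Delta\tanh(\Lambda/2)\ \big|\ Y,S_h\big]. \tag{4}$$

The entire effect of reusing the data is thus contained in $\tanh(\Lambda/2)$, which measures how well the transcript distinguishes $z_1$ from $z_0$. The next lemma bounds both terms on any event that is not too rare.

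**Lemma 2.** *Let $\epsilon^2=17B^2(s+1)/(4n^2\sigma^2)$. For $t\ge\ln2$, any coordinate $i$, and any event $A$ with $P(A)\ge2e^{-t}$,*

$$\mathbb E\big[|N_i|\,\big|\,A\big]<\Big(\frac{13t}3+1\Big)\sigma,\qquad \mathbb E\big[|\tanh(\Lambda/2)|\,\big|\,A\big]\le\frac34\,\epsilon\sqrt{2t}.$$

Taking $A$ to be the event that the error is large gives the main result.

**Theorem 1.** *For all $\sigma>0$, $s\ge0$, $i\le d$ and $t>0$,*

$$P\Big\{|\tilde g_i(w_s)-g_i(w_s)|\ge\Big(\frac{13t}3+1\Big)\sigma+\frac{9GB\sqrt{(s+1)t}}{2n\sigma}\Big\}\le2e^{-t}. \tag{5}$$

*In particular, let $T=n\sigma^2/(4G^2)$ and suppose that*

$$B^2\le G^2\,T\log_2(2d). \tag{6}$$

*Then (2) holds for all $s\le T$ and $t>0$. If $T\ge2$, it holds without its last term.*

Under the coordinatewise bound alone, (6) reads $d\le T\log_2(2d)$. If $\|\nabla l\|\le G$, it holds for every $d$ and every $T\ge1$.

We turn to the excess risk. Put $\rho=\ln n+\ln d$, with $n\ge3$. In the next two theorems, implicit constants depend only on $G$, $L$, $\alpha$ and $\beta$.

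**Theorem 2.** *Let $F$ be $\alpha$-strongly convex and $L$-Lipschitz, in the sense that $\|g\|\le L$ on $\mathcal W$. Take $\sigma^2=4G^2\rho/\sqrt n$, $\eta_s=2/(\alpha(s+1))$ and $T=\lceil\rho\sqrt n\rceil$. In every dimension, with probability $1-O(\rho/\sqrt n)$, the average $\hat w_n$ of $w_0,\dots,w_T$ satisfies*

$$F(\hat w_n)-F(w^\star)\le O\Big(\frac{\ln(\rho\sqrt n)}{\rho\sqrt n}\Big)+O\Big(\frac{d\rho^3}{\sqrt n}\Big). \tag{7}$$

This is Theorem 2 of ZCB, which therefore survives the failure of (2). The smooth case requires an additional term.

**Theorem 3.** *Let $F$ be $\alpha$-strongly convex and $\beta$-smooth, and put $\kappa=\beta/\alpha$. Take $\sigma^2=\Theta(\rho/n)$, $\eta=1/(\alpha+\beta)$ and $T=\lceil(\kappa+1/\kappa+2)\rho\rceil$. With probability $1-O(\rho/(n^4d^3))$,*

$$F(w_T)-F(w^\star)\le O\Big(\frac{\|w_1-w^\star\|^2}n\Big)+O\Big(\frac{d\rho^3}n\Big)+O\Big(\frac{dB^2\rho}n\Big). \tag{8}$$

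These parameters include the choice in Theorem 3 of ZCB, which claims (8) without the last term. That term is absorbed when $B\le G\rho$, for example when $d\le\rho^2$ or $\|\nabla l\|\le G$.

## 4 HIGH-DIMENSIONAL COUNTEREXAMPLES

The privacy parameter $2TG/(n\sigma)$ in Lemma 2 of ZCB does not involve $d$, although one sample can shift all $d$ coordinates in each round. The following theorem shows that the omission affects their conclusions.

**Theorem 4.** *There are sequences of problems, with $G$ an absolute constant, for which the following hold as $n\to\infty$.*

*1. **Concentration:** Let $\omega(n)\to\infty$ arbitrarily slowly. The loss is convex and differentiable, $T=n\sigma^2/(4G^2)$, and $d\le\omega T\ln^2d$. For $s=T$ and $t=2\ln d$, the left side of (2) tends to $1$ and the right side tends to $0$.*

*2. **Smooth and strongly convex risk:** The risk is $F(w)=\|w\|^2/2$ on $[-3,3]^d$, and the parameters are those of Theorem 3. With probability tending to $1$, we have $F(w_T)-F(w^\star)\ge d/5$, while the first two terms of (8) are $o(d)$.*

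The first example is a linear model with a smoothed hinge loss. In the second, the individual losses are not convex. This is permitted by Theorem 3 of ZCB, whose convexity and smoothness assumptions concern $F$.

## 5 CONCLUSION

One exchange of samples gives an exact formula for the gradient error of StGD, and concentration follows by averaging that formula. We recover (2) under condition (6) and show that it fails in general. We have not determined where, between $d\approx T\ln d$ and $d\approx T\ln^2d$, the failure begins. Nor have we examined the mini-batch variant.

# SUPPLEMENTARY MATERIAL

## A GRADIENT CONCENTRATION

**Proof of Lemma 1.** The density $p$ is symmetric in $z_1,\dots,z_n$, so $g^t(w_s)$ and $\nabla l(w_s,z_1)$ have the same conditional mean given $(Y,S_h)$. Since $z_0$ is independent of $(Y,S_h)$, the conditional mean of $\nabla l(w_s,z_0)$ is $g(w_s)$. Therefore

$$\tilde g(w_s)-g(w_s)=\mathbb E[N+\Delta\mid Y,S_h].$$

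For any bounded measurable $f$,

$$\mathbb E\Big[\frac{f(Y,S_h)\,\Delta}{1+e^\Lambda}\Big]=\mathbb E_{z_0,S_t,S_h}\int f(y,S_h)\,\Delta\,\frac{p(y)p'(y)}{p(y)+p'(y)}\,dy=0.$$

Indeed, $w_s$ is a function of $(y,S_h)$, so exchanging $z_0$ and $z_1$ negates $\Delta$ and preserves the other factors. Thus $\Delta/(1+e^\Lambda)$ has conditional mean zero. Subtracting it twice gives (4), because $1-2/(1+e^\Lambda)=\tanh(\Lambda/2)$. ∎

**Proof of Lemma 2.** *The noise.* In both branches of the algorithm, $|N_i|\le\max(|\xi|,\gamma+\tau)$. Let $x\ge0$ and $r=e^{-x/(4\sigma)}$. Since $P\{\tau>u\}\le\frac12e^{-u/(4\sigma)}$ for all real $u$,

$$P\{\gamma+\tau>x\}\le\tfrac r2\,\mathbb Ee^{\gamma/(4\sigma)}=\tfrac{2r}3.$$

By independence,

$$P\{|N_i|\le x\}\ge(1-r^4)\big(1-\tfrac{2r}3\big)=(1-r)\Big(1+\frac{r+r^2+r^3-2r^4}3\Big)\ge1-e^{-x/(4\sigma)}. \tag{9}$$

Integrating this tail from $x=4\sigma(t-\ln2)$ gives

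$$\mathbb E\big[|N_i|\,\big|\,A\big]\le x+\frac{\mathbb E(|N_i|-x)_+}{P(A)}\le4\sigma(t-\ln2+1)<\Big(\frac{13t}3+1\Big)\sigma.$$

The last step uses $t\ge\ln2>9/13$.

*The likelihood ratio.* Condition on $z_0,S_t,S_h$ and reveal the entries of $Y$ in order. Given its predecessors, an entry equals $c+bU$, with $U\sim Lap(1)$. Along the same predecessors, its center under $p'$ is some $c'$. The entry contributes

$$|U+\theta|-|U|,\qquad \theta=(c-c')/b,$$

to $\Lambda$. This contribution lies in $[-|\theta|,|\theta|]$ and has conditional mean $|\theta|+e^{-|\theta|}-1\in[0,\theta^2/2]$.

Put $D=|\nabla_il(w_k,z_1)-\nabla_il(w_k,z_0)|$. For the three entries in (3), $|\theta|$ is at most $0$, $D/(4n\sigma)$ and $D/(n\sigma)$ respectively. In each round the values of $D^2$ sum to at most $4B^2$. Hence $\sum\theta^2\le\epsilon^2$ on every transcript.

Let $M$ be the sum of the centered contributions, so that $|\Lambda|\le|M|+\epsilon^2/2$. Hoeffding's lemma, applied entry by entry, gives $\mathbb E\exp(\lambda M-\frac{\lambda^2}2\sum\theta^2)\le1$. Therefore $\mathbb Ee^{\lambda|M|}\le2e^{\lambda^2\epsilon^2/2}$, and this remains true after averaging over the data. By Jensen's inequality with $\lambda=\sqrt{2t}/\epsilon$,

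$$\mathbb E\big[|M|\,\big|\,A\big]\le\frac1\lambda\ln\frac{\mathbb Ee^{\lambda|M|}}{P(A)}\le\frac t\lambda+\frac{\lambda\epsilon^2}2=\epsilon\sqrt{2t}=:v.$$

If $v\ge4/3$, the claim follows from $|\tanh|\le1$. Otherwise $\epsilon^2/2=v^2/(4t)\le v/2$, and it follows from $|\tanh(\Lambda/2)|\le|\Lambda|/2$. ∎

**Proof of Theorem 1.** Let $R$ be the threshold in (5) and $A$ the event there. Suppose that $P(A)>2e^{-t}$, which forces $t>\ln2$. The event $A$ is determined by $(Y,S_h)$, and $|\Delta_i|\le2G$. The two lemmas give

$$R\le\mathbb E\big[|\tilde g_i(w_s)-g_i(w_s)|\,\big|\,A\big]\le\mathbb E\big[|N_i|+2G|\tanh(\Lambda/2)|\,\big|\,A\big]<\Big(\frac{13t}3+1\Big)\sigma+\frac32G\epsilon\sqrt{2t}\le R,$$

where the last step uses $\frac34\sqrt{34}<\frac92$. This contradiction proves (5).

To deduce (2), we may assume $T\ge2$ and $t\ge\ln(2d)$, since otherwise its right side exceeds $1$. Then $s+1\le3T/2$, and (6) gives $B^2\le G^2Tt/\ln2$. As $n\sigma=4G^2T/\sigma$,

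$$\frac{9GB\sqrt{(s+1)t}}{2n\sigma}\le\frac98\sqrt{\frac3{2\ln2}}\;\sigma t\le\frac53\sigma t.$$

Thus $R\le(6t+1)\sigma$. A union bound over the coordinates bounds the left side of (2) by $2de^{-t}$. ∎

## B RISK BOUNDS

The remaining work is the standard analysis of descent with inexact gradients. Write $r_s=\|w_s-w^\star\|$ and $\mathcal E=\max_{0\le s\le T}\|\tilde g(w_s)-g(w_s)\|$. In both theorems $T+1=O(n\sigma^2)$. For $j\in\{1,4\}$, inequality (5) with $t=j\rho$ and a union bound give

$$\mathcal E^2=O\big(d\sigma^2\rho^2+dB^2\rho/n\big)\quad\text{with probability at least }1-2d(T+1)(nd)^{-j}. \tag{10}$$

**Proof of Theorem 2.** Strong convexity and $\|g\|\le L$ give $F(w)-F(w^\star)\le L^2/(2\alpha)$ on $\mathcal W$. This proves (7) if $d>\sqrt n$. Otherwise, (10) with $j=1$ and $B=G\sqrt d$ gives $\mathcal E^2=O(d\rho^3/\sqrt n)$ with the required probability.

By strong convexity and $\mathcal Er_s\le\alpha r_s^2/4+\mathcal E^2/\alpha$,

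$$F(w_s)-F(w^\star)\le\langle\tilde g(w_s),w_s-w^\star\rangle-\frac\alpha4r_s^2+\frac{\mathcal E^2}\alpha.$$

The update gives $r_{s+1}^2\le r_s^2-2\eta_s\langle\tilde g(w_s),w_s-w^\star\rangle+\eta_s^2(L+\mathcal E)^2$. Consequently,

$$F(w_s)-F(w^\star)\le\frac\alpha4\big(sr_s^2-(s+1)r_{s+1}^2\big)+\frac{(L+\mathcal E)^2}{\alpha(s+1)}+\frac{\mathcal E^2}\alpha.$$

Average over $0\le s\le T$. The first term telescopes, and convexity yields

$$F(\hat w_n)-F(w^\star)\le\frac{2L^2(1+\ln(T+1))}{\alpha(T+1)}+\frac{3\mathcal E^2}\alpha.\qquad∎$$

**Proof of Theorem 3.** Smoothness and strong convexity imply

$$F(w_{s+1})-F(w^\star)\le\langle g(w_s),w_{s+1}-w^\star\rangle-\frac\alpha2r_s^2+\frac\beta2\|w_{s+1}-w_s\|^2.$$

The projected step satisfies

$$\langle\tilde g(w_s),w_{s+1}-w^\star\rangle\le\frac{\alpha+\beta}2\big(r_s^2-r_{s+1}^2-\|w_{s+1}-w_s\|^2\big).$$

Combine these with $\mathcal Er_{s+1}\le\frac{\alpha}{2(\kappa+1)}r_{s+1}^2+\frac{\kappa+1}{2\alpha}\mathcal E^2$. For $q=1-1/(\kappa+2)$ we obtain

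$$0\le F(w_{s+1})-F(w^\star)\le\frac\beta2\Big(r_s^2-\frac{r_{s+1}^2}q\Big)+\frac{\kappa+1}{2\alpha}\mathcal E^2.$$

Thus $r_{s+1}^2\le qr_s^2+O(\mathcal E^2)$, and

$$F(w_T)-F(w^\star)\le\tfrac\beta2r_{T-1}^2+O(\mathcal E^2)=O(q^Tr_1^2+\mathcal E^2).$$

Since $q^T\le e^{-\rho}\le1/n$, inequality (10) with $j=4$ completes the proof. ∎

## C COUNTEREXAMPLES

**A common calculation.** Let $d=2m$ and $w=(x,y)\in\mathbb R^m\times\mathbb R^m$. Let $z$ be uniform on $\{\pm1\}^m$, with coordinates $z(i)$, and let $\mathbf 1$ be the all-ones vector. Write $S$ for all $2n$ samples. In both examples $n\sigma^2\to\infty$.

Suppose that in round $k$ the gradient of each sample $z$ is $(u-z,u')$, where $u,u'$ are common to all samples. The output is then $(u-X^k,\ u'+\zeta^k)$, with $X^k$ and $\zeta^k$ as follows. Let $a,h$ be the training and validation means of $z(i)$. Using the noise of the respective coordinate,

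$$X_i^k=\begin{cases}a-\xi&\text{if }|a-h|>\gamma+\tau,\\ h&\text{otherwise,}\end{cases}\qquad\qquad \zeta_i^k=\xi\cdot 1\{\gamma+\tau<0\}.$$

These formulas define $X^k$ and $\zeta^k$ for every $k$, regardless of the trajectory. Different indices $i$ use independent data and noise. The $X^k$ are i.i.d. given $S$, and the $\zeta_i^k$ are independent and centered. Given $S$, the variable $X_i^k-a$ obeys the tail bound (9).

Let $\pi=P\{\gamma+\tau<|a-h|\mid S\}$. The density of $\gamma+\tau$ is symmetric and at most $1/(8\sigma)$, so

$$\mathbb E[X_i^k\mid S]=\frac{a+h}2+\Big(\pi-\frac12\Big)(a-h),\qquad\Big|\pi-\frac12\Big|\le\frac{|a-h|}{8\sigma}.$$

For any one of the $2n$ samples $z$, the conditional mean of $z(i)$ given $(a,h)$ is $a$ or $h$. Since $\mathbb Ea^4=\mathbb Eh^4\le3/n^2$,

$$\mathbb E[X_i^kz(i)]=\frac1{2n}+O\Big(\frac1{n^{3/2}\sigma}\Big)=\frac{1+o(1)}{2n}. \tag{11}$$

**Proof of Theorem 4, part 1.** We may assume $\omega\le\ln n$. Set

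$$m=\lceil n\omega^{1/3}\rceil,\qquad T=\Big\lceil\frac n{\omega^{1/3}\ln^2n}\Big\rceil,\qquad\sigma=2\sqrt{T/n},\qquad c=\frac{mT}n.$$

Then $\sigma\ln d\to0$, and $d\le\omega T\ln^2d$ for large $n$. Choose a smooth convex $f$ with $f'=-1$ below $mT+c/8$ and $f'=0$ above $mT+c/4$. Take

$$l(w,z)=f\big(\langle x,z\rangle+\langle y,\mathbf 1\rangle\big),\qquad\mathcal W=\mathbb R^d,\qquad w_0=0,\qquad\eta=1.$$

Here $G=1$. Consider a reference run with the same data and noise, in which $f'$ is replaced by $-1$. Its iterates are $x_k=\sum_{j<k}X^j$ and $y_k=k\mathbf 1-\sum_{j<k}\zeta^j$. Put $U_k(z)=\langle x_k,z\rangle+\langle y_k,\mathbf 1\rangle$. By (11),

$$\mathbb EU_k(z)=mk\Big(1+\frac{1+o(1)}{2n}\Big)\ \text{ for a sample }z,\qquad \mathbb EU_k(z)=mk\ \text{ for a fresh }z.$$

To control fluctuations, let $\|V\|_{\psi_1}=\inf\{K>0:\mathbb Ee^{|V|/K}\le2\}$. By Bernstein's inequality (Vershynin [2018], Theorem 2.8.1), a sum of $k$ independent centered variables of norm at most $K$ has norm $O(K\sqrt k)$.

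Apply this over rounds, conditionally on $S$, and use $|\mathbb E[X_i^j\mid S]|\le|a|+|h|$. For $k\le T$, each coordinate of $x_k$ and of $y_k-k\mathbf 1$ has norm $O(\sigma\sqrt T+T/\sqrt n)=O(T/\sqrt n)$. Applying it again over coordinates gives, for both sample and fresh $z$,

$$\|U_k(z)-\mathbb EU_k(z)\|_{\psi_1}=O\big(T\sqrt{m/n}\big)=o(c). \tag{12}$$

For $k<T$ and a sample $z$, we have $\mathbb EU_k(z)\le mT-m+c$. Also $m/c\ge\ln^2n$ for large $n$. Hence $P\{U_k(z)>mT\}\le2e^{-\ln^2n}$ for large $n$. A union bound over the $2nT$ pairs $(k,z)$ shows that, with probability tending to $1$, the true run agrees with the reference run through $w_T$.

At $k=T$, (12) shows that $f'(U_T(z))=0$ with probability tending to $1$ for a sample $z$. For a fresh $z$, it shows that $f'(U_T(z))=-1$ with probability tending to $1$. By Markov's inequality, in probability,

$$\|g^t(w_T)\|=o(\sqrt d),\qquad\|g(w_T)\|\ge(1-o(1))\sqrt m.$$

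By (9), $\mathbb E\|N\|^2\le32d\sigma^2=o(d)$. Therefore $\|\tilde g(w_T)-g(w_T)\|\ge\sqrt d/2$ with probability tending to $1$. For $t=2\ln d$ we have $(6t+1)\sigma\to0$, so the left side of (2) tends to $1$. Its right side is $2/d+6\sqrt2\,de^{-T}$, which tends to $0$. ∎

**Proof of Theorem 4, part 2.** Take $m=n^3$ and $c=n^2$. Fix a smooth, compactly supported $\chi$ with $\chi(u)=u$ for $|u|\le1$. Fix a smooth odd $\phi$ that vanishes near $0$ and equals $1$ on $[1/5,\infty)$. Define

$$b(w,z)=c\,\chi\Big(\frac{\langle y,\mathbf 1\rangle-m}c\Big)\phi\Big(\frac{\langle x,z\rangle}c\Big),\qquad l(w,z)=\frac{\|w\|^2}2-\langle x,z\rangle-b(w,z).$$

The partial derivatives of $l$ are bounded on $[-3,3]^d$ by an absolute constant. The last two terms of $l$ are odd in $z$, so $F(w)=\|w\|^2/2$. Thus $\eta=1/2$, $T=\Theta(\ln n)$ and $\sigma^2=\Theta(\ln n/n)$.

Start at $w_0=(0,2\cdot\mathbf 1)$, where $\nabla b=0$. Observe that $\nabla b=(0,\mathbf 1)$ whenever

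$$\langle x,z\rangle>c/5\quad\text{and}\quad|\langle y,\mathbf 1\rangle-m|<c. \tag{13}$$

Consider an unprojected reference run that replaces $\nabla b$ by $(0,\mathbf 1)$ in every round $k\ge1$. It satisfies

$$x_{k+1}=\tfrac12(x_k+X^k)\ \ (k\ge0),\qquad y_1=\mathbf 1-\tfrac12\zeta^0,\qquad y_{k+1}=\tfrac12(y_k+\mathbf 1-\zeta^k)\ \ (k\ge1).$$

For $k\ge1$ and any sample $z$, (11) gives $\mathbb E\langle x_k,z\rangle\ge(\frac14-o(1))c$. Also $\mathbb E\langle y_k,\mathbf 1\rangle=m$. Both inner products have variance $O(m\sigma^2)$, by independence across coordinates. By Chebyshev's inequality, (13) holds for all $2n$ samples and all $1\le k\le T$, except with probability

$$O(nTm\sigma^2/c^2)=O(T\sigma^2)\to0.$$

Moreover, every $|\xi|$ is at most $1$, except with probability at most $d(T+1)e^{-1/\sigma}\to0$. In that case the reference iterates stay in $[-2,2]^d$.

On these two events the true and reference runs coincide by induction. For large $n$,

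$$F(w_T)-F(w^\star)\ge\frac{\langle y_T,\mathbf 1\rangle^2}{2m}\ge\frac{(m-c)^2}{2m}\ge\frac d5.$$

Finally, $\|w_1-w^\star\|^2\le9d$, so the first two terms of (8) are $O(d\ln^3n/n)=o(d)$. ∎
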